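# Independent censoring for long range dependent stationary data: a splitting theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which right censored time series, subordinated to a long range dependent Gaussian vector sequence, can be produced by a sequence of lifetimes and an independent sequence of censoring times. For i.i.d. observations every law can be so produced. Under long memory it is possible if and only if the Gaussian coordinates can be rotated into two independent groups, one driving the lifetimes and one the censoring. The subordinating function need only be measurable, and the coordinates may have different memory parameters. In particular, independently censored data that are a function of a single Gaussian sequence have a constant censoring time or a constant lifetime.

## 1. Introduction

The Nelson-Aalen and Kaplan-Meier estimators rest on the assumption that censoring is independent of survival. For i.i.d. data this assumption says nothing about the observations: by Tsiatis [18], every law of an observed time and its censoring indicator arises from an independent lifetime and censoring time. One may thus model the observations freely and add independent censoring afterwards.

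For a time series, the customary assumption is that the sequence of lifetimes is independent of the sequence of censoring times, cf. Cai [5]. Anevski [2] treats the two estimators under long range dependence by modelling the observations directly. In Assumption 2 of that paper the observed time and the indicator are both functions of one Gaussian sequence, while lifetimes and censoring times are assumed independent. Can two independent sequences produce such observations? We have not seen this question raised. The answer is that they can only if one of them may be taken constant. This follows from a characterisation that allows any finite number of Gaussian sequences, different memory parameters, and additional i.i.d. noise.

A first idea is to compare limit laws. Bai and Taqqu [3, Proposition 3.5] show, by the criterion of Üstünel and Zakai [19], that Hermite limits coming from one scalar Gaussian sequence are dependent. This excludes independence of two fully observed functions of that sequence, provided both retain long memory. In our problem the lifetime and the censoring time are never seen together, and they are not assumed to be functions of the Gaussian sequence. Moreover, such a limit sees only the first term of a Hermite expansion, which does not reveal on which coordinates a function of several variables depends.

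We argue instead in three stages. First, independent censoring is shown to survive any constant shift of the Gaussian sequence. This combines the low entropy cost of a shift under long memory, familiar from Bolthausen and Deuschel [4], with the conditioning argument of Montanari [13] and Raghavendra and Tan [17]. Next, the interaction of two distant blocks of data gives differential identities in the shift parameter. Finally, a geometric lemma turns these identities into a splitting of the coordinates. It adapts O'Neill's curvature computation [14] and an argument of Hartman and Nirenberg [8].

Langberg and Shaked [11] proved that multivariate lifetime and censoring laws are identified when they are independent, and our Lemma 1 is a quantitative form of their result. That independence restricts the observed law already for bivariate data is also known, cf. Pruitt [16]. Heckman and Honoré [9] and Abbring and van den Berg [1] escape Tsiatis' theorem through covariates or repeated spells, together with structural assumptions on the hazards. We make no assumption on the hazards. Without censoring, our result is a version for sequences of the unlinking problem of Kagan, Linnik and Rao [10], which concerns independent polynomials of one Gaussian vector; see Malicet et al. [12] for results on special classes of polynomials.

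Section 2 states the characterisation (Theorem 1) and three lemmas. Section 3 applies it to a single Gaussian sequence (Theorem 2), to frailty models (Theorem 3) and to uncensored data (Theorem 4). The proofs are in Appendix A.

## 2. A characterisation of independent censoring; general Gaussian subordination

The data are $X_i=(t_i,\delta_i)\in[0,\infty)\times\{0,1\}$, $i\ge1$. Put $K=[0,\infty]$. We call $\{X_i\}$ *independently censored* if it has the law of
$$\{(\min(T_i,\tau_i),\,1_{\{T_i\le\tau_i\}})\}_{i\geq 1}$$
for two $K$-valued sequences $\{T_i\}$ and $\{\tau_i\}$ that are independent of each other. Nothing else is required of these sequences, not even stationarity.

**Assumption 1.** $X_i=g(\xi_i,U_i)$, where $g$ is measurable, the $U_i$ are i.i.d. uniform and independent of $\{\xi_i\}$, and
$$\xi_i=(\xi_i^1,\dots,\xi_i^q)\in\mathbf R^{p_1}\times\dots\times\mathbf R^{p_q}=\mathbf R^p .$$
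The $p$ coordinate sequences are independent stationary standard Gaussian sequences. Those in group $j$ have covariance $\rho_j(k)=k^{-d_j}l_j(k)$, with $l_j$ eventually positive and slowly varying, and $0<d_1<\dots<d_q<1$. Finally,
$$\rho_j(k+1)-\rho_j(k)=o(\rho_q(k)),\qquad j=1,\dots,q.\tag{1}$$

Condition (1) is automatic when $q=1$. It also holds for fractional Gaussian noises with arbitrary $d_j$, for which the left side is $O(k^{-1-d_j})$.

For finite signed measures $F,G$ on $K^m$, let $C(F,G)$ be the image of $F\otimes G$ under $(T,\tau)\mapsto(\min(T_i,\tau_i),1_{\{T_i\le\tau_i\}})_{i\le m}$. Let $\kappa(x)$ be the law of $g(x,U_1)$. Call a subspace of $\mathbf R^p$ *graded* if it has the form $V=V_1\times\dots\times V_q$ with $V_j\subset\mathbf R^{p_j}$. Given $V$, write $x=x'+x''$ with $x'\in V$ and $x''\in V^\perp$.

**Theorem 1.** *Under Assumption 1, $\{X_i\}$ is independently censored if and only if there are a graded subspace $V$ and Markov kernels $f$ from $V$ to $K$ and $h$ from $V^\perp$ to $K$ such that*
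$$\kappa(x)=C(f(x'),h(x''))\quad\text{for almost every }x\in\mathbf R^p.\tag{2}$$

For graded $V$ the sequences $\{\xi_i'\}$ and $\{\xi_i''\}$ are independent. Drawing $T_i$ from $f(\xi'_i)$ and $\tau_i$ from $h(\xi_i'')$ therefore shows that (2) is sufficient. The content of the theorem is that there are no other examples.

The proof uses three lemmas. Measures carry the total variation norm, we write $F(\alpha)=\int\alpha\,dF$, and $\boldsymbol\infty=(\infty,\dots,\infty)$.

**Lemma 1.** *Let $F,G$ be probability measures on $K^m$, each with mass at least $\eta>0$ at $\boldsymbol\infty$. On pairs of signed measures of total mass zero, the map*
$$L_{F,G}(\mu,\nu)=C(\mu,G)+C(F,\nu)$$
*has a bounded linear left inverse, whose norm is at most a constant $\gamma(m,\eta)$.*

For probability measures, $C(\tilde F,\tilde G)-C(F,G)=L_{F,\tilde G}(\tilde F-F,\tilde G-G)$. If both censored laws give mass at least $\eta$ to $\{t=\boldsymbol\infty\}$, it follows that
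$$\|\tilde F-F\|+\|\tilde G-G\|\le\gamma(m,\eta)\,\|C(\tilde F,\tilde G)-C(F,G)\|.\tag{3}$$

We create mass at infinity by truncation. For $c\ge0$, let $T^c=T$ if $T\le c$ and $T^c=\infty$ otherwise. Let $\tau^c=\tau$ if $\tau<c$ and $\tau^c=\infty$ otherwise. The resulting observation $X^c$ is a function of $X$: it equals $X$ if $t<c$ or $X=(c,1)$, and it equals $(\infty,1)$ otherwise. Call $c$ *admissible* if $P(X_1^c=(\infty,1))>0$.

For admissible $c$, $m\geq1$ and $\theta\in\mathbf R^p$, let $Q_\theta$ be the law of $(g(\xi_i+\theta,U_i)^c)_{i\le m}$. The spectral measures have no atoms, so $(\xi_1,\dots,\xi_m)$ has a positive density. Hence $Q_\theta(t=\boldsymbol\infty)>0$.

**Lemma 2.** *Suppose Assumption 1 holds and $\{X_i\}$ is independently censored. Then, for all admissible $c$ and all $m$ and $\theta$, there are unique probability measures $F_\theta,G_\theta$ on $K^m$ with $Q_\theta=C(F_\theta,G_\theta)$. They are real analytic functions of $\theta$.*

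**Lemma 3.** *Let $\phi,\beta$ be real analytic on a Euclidean space. Suppose that, at every point, the gradients of $\phi$ and $|\nabla\phi|^2$ are orthogonal to the gradients of $\beta$ and $|\nabla\beta|^2$. Then $\nabla\phi(z)\cdot\nabla\beta(\tilde z)=0$ for all pairs $z,\tilde z$.*

**Note 1.** By (3), any two independent sequences that produce $\{X_i\}$ have, after admissible truncation, the same laws as those built from $f$ and $h$. Gaussian subordination of the lifetimes and of the censoring times is thus a conclusion of the theorem.

## 3. Applications to different subordination structures

We begin with the question of the introduction. Assumption 2 of [2], where the observed times are positive, is covered by part (ii) below.

**Theorem 2.** *Suppose Assumption 1 holds with $p=1$.*

*(i) If $\{X_i\}$ is independently censored, then the lifetimes or the censoring times can be taken i.i.d.*

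*(ii) If $X_i=g(\xi_i)$, then $\{X_i\}$ is independently censored if and only if, for some $c\in[0,\infty]$, one of the following holds almost surely:*

- *(a) $t_i\le c$, and $t_i=c$ whenever $\delta_i=0$ (constant censoring time);*
- *(b) $t_i=c$ whenever $\delta_i=1$, and $t_i<c$ whenever $\delta_i=0$ (constant lifetime).*

In case (a) the Kaplan-Meier estimator is the empirical survival function on $[0,c]$, for which the limit theory is that of Dehling and Taqqu [6]. In case (b) it is exact as soon as one death has been seen.

**Note 2.** If independence in [2] is read only as independence of $T_i$ and $\tau_i$ for each $i$, Tsiatis' construction applies to every $g$. Even independence of $T_i$ and $\tau_j$ for all $i,j$ does not force (a) or (b), as the example $T_i=|\xi_i|$, $\tau_i=2+\operatorname{sgn}\xi_i$ shows. Theorem 2 says that such data cannot be reproduced by any two independent sequences.

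A standard source of informative censoring is an unobserved frailty that affects both times. When the frailties are i.i.d., the resulting bias is invisible in the law of the data. With long memory it is not. Let $\Lambda_n,S_n$ be the Nelson-Aalen and Kaplan-Meier estimators, and let $\Lambda,S$ be the cumulative hazard and the survival function of $T_1$.

**Theorem 3.** *Let $\{\xi_i\}$ be as in Assumption 1. Given this sequence, let $T_1,\tau_1,T_2,\tau_2,\dots$ be independent, with $T_i<\infty$ of law $f_0(\xi_i)$ and $\tau_i$ of law $h_0(\xi_i)$, for arbitrary kernels $f_0,h_0$. Suppose $P(t_1>c\mid\xi_1)>0$ almost surely. If the observed sequence is independently censored, then the true sequences $\{T_i^c\}$ and $\{\tau_i^c\}$ are independent, and almost surely $\Lambda_n\to\Lambda$ and $S_n\to S$ uniformly on $[0,c]$.*

So whenever the Kaplan-Meier estimator is inconsistent on $[0,c]$ in this model, the observed law differs from every independently censored law. For example, take exponential lifetimes and censoring times with rates $e^{a\cdot\xi_i}$ and $e^{b\cdot\xi_i}$. By (2) and (3), the data are independently censored exactly when $a^j\cdot b^j=0$ in every group $j$.

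**Theorem 4.** *Let $\{\xi_i\}$ be as in Assumption 1, and let $u,v:\mathbf R^p\to\mathbf R$ be measurable. The sequences $\{u(\xi_i)\}$ and $\{v(\xi_i)\}$ are independent if and only if there is a graded $V$ such that, almost everywhere, $u(x)$ is a function of $x'$ and $v(x)$ is a function of $x''$.*

## 4. Comments

Within Assumption 1, a model in which lifetimes and censoring times are independent, and both serially dependent on the observable range, needs at least two Gaussian sequences. Nothing is lost by subordinating the two times separately.

Some serial dependence is necessary, since for i.i.d. $\xi_i$ every $g$ gives an independently censored sequence. We do not know whether Theorem 1 holds under short memory of infinite range, where the entropy argument for Lemma 2 fails. Our results concern the law of the data, and we have not constructed a test.

## Appendix A. Proofs

**Proof.** (Lemma 1) Let $R=L_{F,G}(\mu,\nu)$. Write $\bar F(u)=F(\prod_i[u_i,\infty])$, and similarly for $G,\mu,\nu$. Put $r=\bar\mu/\bar F$. We have
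$$\bar R(u):=R(t\ge u)=\bar\mu(u)\bar G(u)+\bar F(u)\bar\nu(u).\tag{4}$$
Fix $u_j$ for $j\ne i$, and regard these quantities as functions of the $i$th coordinate $s$. Let $F_i(ds)=F(T_i\in ds,\ T_j\ge u_j\text{ for }j\neq i)$, define $\mu_i$ likewise, and let
$$R_i(ds)=R(t_i\in ds,\ \delta_i=1,\ t_j\ge u_j\text{ for }j\ne i).$$
Then $R_i=\bar G\mu_i+\bar\nu F_i$. By (4), $\bar G(\mu_i-rF_i)=R_i-(\bar R/\bar F)F_i$. The quotient rule for functions of bounded variation now gives
$$r(u_i)-r(0)=-\int_{[0,u_i)}\frac{\mu_i(ds)-r(s)F_i(ds)}{F_i((s,\infty])}=-\int_{[0,u_i)}\frac{R_i(ds)-(\bar R/\bar F)(s)F_i(ds)}{\bar G(s)F_i((s,\infty])}.$$
Since $\mu$ has mass zero, $r$ vanishes at the origin of $K^m$. Raising one coordinate at a time therefore expresses $r$, in supremum norm, as a bounded linear function of $R$. The same follows for $\bar\mu$ and, by (4), for $\bar\nu$. We recover $\mu$ from
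$$R(t\in du,\ \text{all }\delta_i=1)=\bar G(u)\mu(du)+\bar\nu(u)F(du).$$

Let $D$ be the observable event that, for each $i$, $\delta_i=0$ or $t_i=\infty$. On $D$ we have $t=\tau$, so
$$C(F,\nu)(t\in du,\ D)=\omega(u)\nu(du),\tag{5}$$
where $\omega(u)=F(T_i>u_i\text{ or }T_i=\infty,\text{ for each }i)\ge\eta$. As $C(F,\nu)=R-C(\mu,G)$, this recovers $\nu$.

These formulas make sense for every finite signed measure $R$, and every factor in their denominators is at least $\eta$. Subtracting multiples of $F$ and $G$ to make the total masses zero gives the left inverse. ∎

**Proof.** (Lemma 2) Put $(\xi,U)$ and the independent sequences $T,\tau$ on one probability space, by making $(\xi,U)$ and $(T,\tau)$ conditionally independent given $X$. Truncate at $c$ and drop the superscript. Write $d=d_q$ and fix
$$d<a<b<\min(2d,1).$$
Divide $\{1,\dots,mN\}$ into $N$ consecutive blocks of length $m$, indicated by a subscript $(k)$. Limits are taken as $N\to\infty$.

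*(a) A shift costs little entropy.* Let $M=\lceil N\log N\rceil$ and
$$W=\sum_{j=1}^q\frac{\theta^j\cdot\sum_{M<i\le2M}\xi_i^j}{\sum_{M<i\le2M}\rho_j(i)},\qquad d\tilde P=e^{W-\operatorname{Var}(W)/2}\,dP.$$
Under $\tilde P$, the law of $(\xi,U)$ changes only in that $\xi_s$ acquires the mean $\operatorname{Cov}(W,\xi_s)$. By the uniform convergence theorem for regular variation, this mean tends to $\theta$ uniformly in $s\le mN$. Thus the law of $\xi_{(k)}$ converges in total variation, uniformly in $k$, to that of a block shifted by $\theta$. By Karamata's theorem the relative entropy satisfies
$$\mathrm{KL}(\tilde P\|P)=\operatorname{Var}(W)/2=O(1/\rho_q(M))=o(N^a).$$

*(b) Limited information does not affect a typical block.* Let $Z$ be any random variable with at most $\exp(O(N^a))$ values, and let $\psi$ be an indicator function. We claim that
$$\frac1N\sum_{k=1}^N\tilde E\,\big|\tilde E(\psi(X_{(k)})\mid Z)-Q_\theta(\psi)\big|\to0.\tag{6}$$

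For $Y=(Y_1,\dots,Y_N)$ put $\Delta(Y)=N^{-1}\sum_k\tilde E|\tilde E(Y_k\mid Z)-\tilde EY_k|$. This seminorm is at most $2N^{-1}\sum_k\tilde E|Y_k|$. It is also at most the expected maximum of $N^{-1}\sum_ks_k(Y_k-\tilde EY_k)$ over a set of nonrandom sign vectors $s$, one for each value of $Z$. If all such averages are sub-Gaussian with variance factor $\sigma^2$, then
$$\Delta(Y)=O(\sigma N^{a/2}).\tag{7}$$
By (a), it suffices to prove $\Delta(Y)\to0$ for $Y_k=\psi(X_{(k)})$.

Write $\psi_0(\xi_{(k)})=\tilde E(\psi(X_{(k)})\mid\xi)$. Given $\xi$, the differences $\psi(X_{(k)})-\psi_0(\xi_{(k)})$ are bounded, centred and independent. By Hoeffding's lemma and (7) they contribute $O(N^{(a-1)/2})$. The function $\psi_0$ can be approximated by bounded Lipschitz functions in $L^1$ of the limiting block law. It therefore remains to treat $Y_k=\psi_1(\xi_{(k)})$ with $\psi_1$ Lipschitz.

Let $\zeta_i=\xi_i-\tilde E\xi_i$ and $\epsilon>0$. Fix $J$ so large that $J^{-1}\sum_{s=1}^J\zeta_{i+s}$ has $L^2$ norm below $\epsilon$, and subtract this average from $\zeta_i$. The covariances of the resulting sequence are finite combinations of increments of the $\rho_j$, so they are $O(\rho_q(k))$ by (1). For its first $mN$ terms, the squared eigenvalues of the covariance matrix thus sum to at most $N^{2-\min(2d,1)+o(1)}$. The eigenvalues exceeding $N^{1-b}$ consequently sum to at most
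$$N^{1+b-\min(2d,1)+o(1)}=o(N).$$

Remove the components along the corresponding eigenvectors. We obtain a centred Gaussian vector $\zeta^*$ whose covariance matrix has norm at most $N^{1-b}$, and
$$\sum_{i\le mN}\tilde E|\zeta_i-\zeta^*_i|^2\le(\epsilon^2+o(1))mN.$$
Replacing $\zeta$ by $\zeta^*$ changes $\Delta(Y)$ by $O(\epsilon)+o(1)$. After the replacement, each signed average is an $O(N^{-1/2})$-Lipschitz function of $\zeta^*$. Gaussian concentration gives $\sigma^2=O(N^{-b})$, so the bound (7) tends to zero. Since $\epsilon$ is arbitrary, (6) follows.

*(c) Conditioning restores independence.* Fix a finite Borel partition of $K^m$, and let $Z_k$ be the pair of cells containing $T_{(k)}$ and $\tau_{(k)}$. Let $l=\lceil N^a\rceil$. For every $k_1,\dots,k_l$, the relative entropy between the laws of $(Z_{k_1},\dots,Z_{k_l})$ under $\tilde P$ and $P$ is at most $\mathrm{KL}(\tilde P\|P)$. Expand it by the chain rule and average over all $N^l$ choices of indices. One of the $l$ averaged terms is at most $\mathrm{KL}(\tilde P\|P)/l$. Hence there is a set $I$ of fewer than $l$ indices such that, with $Z=(Z_k)_{k\in I}$,
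$$\frac1N\sum_k\tilde E\ \mathrm{KL}\big(\tilde P(Z_k\in\cdot\mid Z)\,\big\|\,P(Z_k\in\cdot\mid Z)\big)\le \frac{\mathrm{KL}(\tilde P\|P)}{l}\to0.$$

The event $\{Z=z\}$ is the intersection of an event concerning $T$ with an event concerning $\tau$. Therefore $P(Z_k\in\cdot\mid Z=z)$ is a product law. Now use Pinsker's inequality and (6). For any $\epsilon>0$ and finitely many $\psi$, there are $N,k,z$ such that $\pi=\tilde P((T_{(k)},\tau_{(k)})\in\cdot\mid Z=z)$ has two properties:

- $|\pi(A\times B)-\pi(A\times K^m)\pi(K^m\times B)|\le\epsilon$ for all unions of cells $A,B$;
- under $\pi$, each of the given $\psi(X)$ has mean within $\epsilon$ of $Q_\theta(\psi)$.

*(d) Passage to the limit.* The finitely additive probabilities on the Borel sets of $K^m\times K^m$ form a compact space under setwise convergence. The requirements in (c) are closed, and any finitely many can be met together. So some finitely additive $\pi$ gives the observations the law $Q_\theta$ and satisfies $\pi(A\times B)=F(A)G(B)$ for all Borel $A,B$, where $F,G$ are its marginals. We have $F\{\boldsymbol\infty\}G\{\boldsymbol\infty\}=Q_\theta(t=\boldsymbol\infty)>0$ and
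$$F(A)G\{\boldsymbol\infty\}\le Q_\theta(t\in A),\qquad F\{\boldsymbol\infty\}G(A)\le Q_\theta(t\in A).$$
This domination makes $F$ and $G$ countably additive.

Partition $K$ into finitely many intervals, each either a single point or of mass below $\epsilon$ under the $i$th marginal of $G$. The cells of $T_i$ and $\tau_i$ determine $\delta_i$, unless both are the same nondegenerate interval. That event has probability at most $\epsilon$ under both $\pi$ and $F\otimes G$. These two set functions agree on finite unions of rectangles, and so, letting $\epsilon\to0$, on all events $\{t\ge u,\ \delta=e\}$. Hence $Q_\theta=C(F,G)$.

*(e) Uniqueness and analyticity.* Uniqueness and continuity in $\theta$ follow from (3). Fix $\theta_0$, and let $L^-$ be the left inverse of Lemma 1 at $(F_{\theta_0},G_{\theta_0})$. The pair $(\mu,\nu)=(F_\theta-F_{\theta_0},G_\theta-G_{\theta_0})$ solves
$$(\mu,\nu)+L^-C(\mu,\nu)=L^-(Q_\theta-Q_{\theta_0}).$$
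The left side is a quadratic map whose derivative at zero is the identity. The right side is analytic in $\theta$, since a Gaussian density is an analytic $L^1$-valued function of its mean. The analytic inverse function theorem in Banach spaces completes the proof. ∎

**Proof.** (Lemma 3) Let $a,b$ be the gradients and $A,B$ the Hessians of $\phi,\beta$. The hypothesis is
$$a\cdot b=Aa\cdot b=a\cdot Bb=Aa\cdot Bb=0.$$
Differentiating $a\cdot b=0$ gives $Ab=-Ba=:W$. Differentiating $Aa\cdot b=0$ in the direction $b$ gives $\nabla^3\phi[a,b,b]=-|W|^2$, and by symmetry $\nabla^3\beta[a,a,b]=-|W|^2$. Evaluating the Hessian of $a\cdot b$ at the pair $(a,b)$, we get
$$0=\nabla^3\phi[a,b,b]+Aa\cdot Bb+Ab\cdot Ba+\nabla^3\beta[a,a,b]=-3|W|^2.$$
Thus $Ab=0$ everywhere.

Apply the constant rank theorem to the map $a$ near a point where $A$ has maximal rank. Its level sets have tangent spaces $\ker A=(\operatorname{ran}A)^\perp$. The space $\operatorname{ran}A(z)$ is the tangent space of the local image at $a(z)$, so it is constant along a level set. The level sets are therefore pieces of affine subspaces parallel to $\ker A$. Since $b\in\ker A$,
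$$a(z+sb(z))=a(z)$$
for $z$ in an open set and $s$ small. By analyticity this holds for all $z$ and $s$. Differentiation in $z$ gives
$$A(z+sb(z))\,(I+sB(z))=A(z).$$
If $B(z)e=\lambda e$ with $\lambda\ne0$, the choice $s=-1/\lambda$ shows that $A(z)e=0$. Consequently $\ker A+\ker B$ is the whole space, at every point.

Consider the tensors $w_{r,s}=\sum_v\nabla^r\partial_v\phi\otimes\nabla^s\partial_v\beta$, with both factors evaluated at the same point. We know that $w_{0,0}=0$. Suppose they vanish identically when $r+s=n-1$. Differentiating shows that, when $r+s=n$, moving one derivative from $\phi$ to $\beta$ only changes the sign. These tensors are therefore all equal, up to sign, to the symmetric tensor $w_{n,0}$. Written as $\pm w_{1,n-1}$, it vanishes when one argument is in $\ker A$. Written as $\pm w_{n-1,1}$, it vanishes when one argument is in $\ker B$. Hence it is zero.

All derivatives of the analytic function $\nabla\phi(z)\cdot\nabla\beta(\tilde z)$ thus vanish on the diagonal, and the function is zero. ∎

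**Proof.** (Theorem 1) Only necessity remains. Let $\mathcal A$ be the set of functions $\theta\mapsto F_\theta(\alpha)$, for all admissible $c$, all $m$ and all bounded measurable $\alpha$. Define $\mathcal B$ in the same way from $G_\theta$. By uniqueness, the measures in Lemma 2 are stationary, and consistent under truncation and marginalisation. Any finitely many of these functions can therefore be written with a common $c$ and $m$.

Let $\nabla_i$ be the gradient in group $i$. We prove by induction on $j$:

$(P_j)$ *If $\phi\in\mathcal A$, $\beta\in\mathcal B$, $i\le j$, and $\theta,\tilde\theta$ agree in the groups after $j$, then $\nabla_i\phi(\theta)\cdot\nabla_i\beta(\tilde\theta)=0$.*

The statement $(P_0)$ is empty. Assume $(P_{j-1})$. Fix the coordinates in the groups after $j$, and write the others as $(y,z)$, where $z$ is group $j$. Let $\mathcal A'$ and $\mathcal B'$ be the algebras generated by the members of $\mathcal A$ and $\mathcal B$, respectively, and all their partial derivatives in $y$.

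*Step 1: two distant blocks.* We show that, for $\phi\in\mathcal A$ and $\beta\in\mathcal B$,
$$\nabla_z\phi\cdot\nabla_z\beta=0,\tag{8}$$
$$|\nabla_z\phi|^2\text{ and }|\nabla_z\beta|^2\text{ are pointwise limits of sequences in }\mathcal A'\text{ and }\mathcal B'\text{, respectively.}\tag{9}$$

Fix $c,m,\theta$ and omit the subscript $\theta$. Let $Q^k=C(F^k,G^k)$ be the corresponding law for the two blocks $\{1,\dots,m\}$ and $\{k+1,\dots,k+m\}$. We let $k\to\infty$ and put $r=\rho_j(k)$. Choose an integer $n_0>d_q/d_1$. For a scalar or measure valued function $M$ of $\theta$, define
$$M\star M=\sum_{n<n_0}\frac1{n!}\Big(\sum_{i<j}\rho_i(k)\,\nabla_i\otimes\nabla_i\Big)^n(M\otimes M).$$
Here $\nabla_i\otimes\nabla_i$ is the sum of $\partial\otimes\partial$ over the coordinates of group $i$. Below, $v$ runs over the coordinates of $z$.

As an element of $L^1$, the Gaussian density of the two blocks is a smooth function of their cross-covariances near zero. By (1), replacing each $\rho_i(k+s)$, $|s|<m$, by $\rho_i(k)$ changes $Q^k$ by $o(r)$. Differentiating a Gaussian density in a covariance amounts to differentiating once in each of the two corresponding means, cf. Plackett [15]. Taylor's formula therefore yields, in total variation,
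$$Q^k=Q\star Q+r\sum_v\partial_vQ\otimes\partial_vQ+o(r).\tag{10}$$

At the given $z$, by $(P_{j-1})$, we can rotate each group $i<j$ so that $F$ and $G$ depend on disjoint sets of $y$-coordinates. Such rotations do not change $\star$. The exponential series then factors, and
$$Q\star Q=C(F\star F,G\star G)+o(r).$$
Put $F^*=F\star F+r\sum_v\partial_vF\otimes\partial_vF$, and define $G^*$ likewise. Since $\partial_vQ=C(\partial_vF,G)+C(F,\partial_vG)$, formula (10) becomes $Q^k=C(F^*,G^*)+r\,\Xi+o(r)$, where
$$\Xi=\sum_v\big[C(\partial_vF,G)\otimes C(F,\partial_vG)+C(F,\partial_vG)\otimes C(\partial_vF,G)\big].$$

Let $\mu_k=(F^k-F^*)/r$ and $\nu_k=(G^k-G^*)/r$. Derivatives of $F$ and $G$ have mass zero, so $\mu_k$ and $\nu_k$ have zero marginals on each block. They satisfy
$$C(\mu_k,G^k)+C(F^*,\nu_k)=\Xi+o(1).$$
Now $F^*\to F\otimes F$, and $G^k\to G\otimes G$ by (3). Lemma 1 at $(F\otimes F,G\otimes G)$ shows that $\mu_k,\nu_k$ are bounded. Hence
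$$C(\mu_k,G\otimes G)+C(F\otimes F,\nu_k)=\Xi+o(1).\tag{11}$$

Integrate the second block in (11) against a function $\psi$ of the observations with $|\psi|\le1$. Let $\psi_G(T)$ and $\psi_F(\tau)$ be its integrals with respect to $G(d\tau)$ and $F(dT)$. Uniformly in $\psi$,
$$L_{F,G}\Big(\mu_k(\cdot\otimes\psi_G)-\sum_vC(F,\partial_vG)(\psi)\,\partial_vF,\ \ \nu_k(\cdot\otimes\psi_F)-\sum_vC(\partial_vF,G)(\psi)\,\partial_vG\Big)\to0.$$
Both arguments have mass zero, so by Lemma 1 both tend to zero, uniformly in $\psi$. Let $\phi=F(\alpha)$. Integrate the first argument against $\alpha$ and take the supremum over $\psi$. This gives
$$L_{F,G}\Big(\mu_k(\alpha\otimes\cdot),\ -\sum_v\partial_v\phi\;\partial_vG\Big)\to0.$$

Lemma 1 applies once more. It yields $\sum_v\partial_v\phi\,\partial_vG=0$, which is (8). It also yields $\mu_k(\alpha\otimes\alpha)\to0$, that is,
$$|\nabla_z\phi|^2=\lim_{k\to\infty}\frac{F^k(\alpha\otimes\alpha)-\phi\star\phi}{\rho_j(k)}.$$
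As functions of $\theta$, $F^k(\alpha\otimes\alpha)\in\mathcal A$ and $\phi\star\phi\in\mathcal A'$. This proves (9) for $\phi$. Treating the argument containing $\nu_k$ in the same way proves it for $\beta$.

*Step 2: the splitting of $y$ does not vary with $z$.* Let $\mathcal N(z)$ be the orthogonal complement of the span of all $\nabla_y\phi(y,z)$, over all $y$ and all $\phi\in\mathcal A$. On a small ball $O$ where this span has maximal dimension, $\mathcal N(z)$ varies smoothly. Let $e(z)\in\mathcal N(z)$ be smooth on $O$. Every function in $\mathcal A'$ has the same value at $(y+se(z),z)$ as at $(y,z)$. Differentiating this identity for $\phi\in\mathcal A$ in $z_v$ gives
$$(\partial_v\phi)(y+se(z),z)=\partial_v\phi(y,z)-s\,\partial_ve(z)\cdot\nabla_y\phi(y,z).$$
By (9), the sum over $v$ of the squared left sides does not depend on $s$. The coefficient of $s^2$ must vanish, so $\partial_ve(z)\in\mathcal N(z)$ for every $v$. As this holds for every smooth section $e$, the space $\mathcal N(z)$ is constant on $O$.

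For $i<j$ and $z,\tilde z\in O$, the hypothesis $(P_{j-1})$ puts $\nabla_i\beta(\tilde y,\tilde z)$, extended by zeros, in $\mathcal N(\tilde z)=\mathcal N(z)$. Thus
$$\nabla_i\phi(y,z)\cdot\nabla_i\beta(\tilde y,\tilde z)=0.$$
By analyticity this holds for all $z,\tilde z$, which is the part $i<j$ of $(P_j)$. After a rotation that does not depend on $z$, we may now write $y=(y_A,y_B)$, where the members of $\mathcal A$ depend only on $(y_A,z)$ and those of $\mathcal B$ only on $(y_B,z)$.

*Step 3: the splitting of $z$.* Differentiating (8) in $y_A$ and $y_B$, and using the product rule, extends (8) to $\mathcal A'\times\mathcal B'$. Relation (8) says that either function is constant along the integral curves of the $z$-gradient of the other. It is therefore preserved when one function is replaced by a smooth pointwise limit. Use (9), first in one argument and then in the other. For fixed $y_A,y_B$, the functions $\phi(y_A,\cdot)$ and $\beta(y_B,\cdot)$ then satisfy the hypothesis of Lemma 3. Its conclusion is the part $i=j$ of $(P_j)$, and the induction is complete.

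*Step 4: the kernels.* Let $V_j$ be the span of all $\nabla_j\phi(\theta)$, $\phi\in\mathcal A$, $\theta\in\mathbf R^p$, and let $V=V_1\times\dots\times V_q$. By $(P_q)$, $F_\theta=F_{\theta'}$ and $G_\theta=G_{\theta''}$. Take $m=1$, and let $\kappa^c$ be the truncation of $\kappa$. With $D$ and $\omega$ as in (5), for $F=F_0$, define the bounded nonnegative kernels
$$f^c(x';du)=\frac{E\,\kappa^c(x'+\xi_1'';\ t\in du,\ \delta=1)}{G_0([u,\infty])},\qquad h^c(x'';du)=\frac{E\,\kappa^c(\xi_1'+x'';\ t\in du,\ D)}{\omega(u)}.$$
Then $Ef^c(\theta'+\xi_1')=F_{\theta'}$ and $Eh^c(\theta''+\xi''_1)=G_{\theta''}$. Since $\xi_1'$ and $\xi_1''$ are independent,
$$E\,C\big(f^c(\theta'+\xi_1'),h^c(\theta''+\xi_1'')\big)=Q_\theta=E\,\kappa^c(\theta+\xi_1).$$
Gaussian convolution is injective on $L^\infty$. Apply this fact to the sets of a countable generating algebra. Almost everywhere, $f^c$ and $h^c$ have mass one, are consistent under truncation, and satisfy $\kappa^c(x)=C(f^c(x'),h^c(x''))$.

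It remains to remove the truncation. Let $c^*$ be the upper endpoint of the support of $t_1$. If $P(X_1=(c^*,0))>0$, then $c^*$ is admissible. In that case (2) holds with $f=f^{c^*}$ and $h$ the image of $h^{c^*}$ under $\tau\mapsto\min(\tau,c^*)$.

Otherwise, let $c\uparrow c^*$ along a sequence; the case $c^*=0$ is trivial. Define $f,h$ on $[0,c^*)$ by consistency, and put their remaining mass at $c^*$. The two sides of (2) agree on $\{t<c^*\}$, and both put any remaining mass at $(c^*,1)$. ∎

**Proof.** (Theorem 2) The subspace $V$ is $\mathbf R$ or $\{0\}$, so $h$ or $f$ is a single fixed law. This proves (i).

In (ii), $\kappa(x)$ is a point mass. If $C(F,G)$ is concentrated at $(u,0)$, then $G$ is concentrated at $u$. So when $h$ is fixed, either no censoring occurs and (a) holds with $c=\infty$, or $h$ is a point mass and (a) holds with $c$ its location. When $f$ is fixed, the same argument with $(u,1)$ gives (b). Conversely, under (a) or (b) one of the two sequences can be taken constant, and it is then independent of the other. ∎

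**Proof.** (Theorem 3) Assumption 1 holds with $\kappa(x)=C(f_0(x),h_0(x))$. Truncate (2) at $c$ and apply (3) for almost every $x$. The truncations of $f_0(x)$ and $h_0(x)$ then equal those of $f(x')$ and $h(x'')$. Hence $\{T_i^c\}$ and $\{\tau_i^c\}$ are independent.

In particular, with $H(t)=P(t_1\le t)$ and $H^1(t)=P(t_1\le t,\delta_1=1)$,
$$\Lambda(t)=\int_{[0,t]}\frac{dH^1(u)}{1-H(u-)},\qquad t\le c.$$
The observed sequence is ergodic, so the empirical versions of $H$ and $H^1$ converge uniformly almost surely. We have $H(c)<1$, and both this integral and the product integral are continuous in supremum norm on sets of uniformly bounded variation, cf. Gill and Johansen [7]. The convergence of $\Lambda_n$ and $S_n$ follows. ∎

**Proof.** (Theorem 4) Sufficiency is clear. For necessity, let $a=1_{\{u\in A\}}$ be not almost everywhere constant, and let $b=1_{\{v\in B\}}$, for Borel sets $A,B$. The directions along which $a$ is translation invariant, up to null sets, form a subspace. So there is a smallest graded $V_a$ such that $a$ is almost everywhere a function of the projection on $V_a$.

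Apply Theorem 1 to the data generated by $T_i=1+2a(\xi_i)$ and $\tau_i=2+2b(\xi_i)$. Formula (2) gives $1-a(x)=f(x';\{1\})$, so the subspace in that theorem contains $V_a$. It also gives $b(x)=h(x'';[3,\infty])$ on $\{a=1\}$. Thus on $\{a=1\}$, $b$ equals a bounded function $b_1$ of the projection on $V_a^\perp$. Replacing $a$ by $1-a$ gives such a function $b_0$ on $\{a=0\}$.

For $r,s\in\{0,1\}$, the event $\{a(\xi_1)=r,\ a(\xi_{1+k})=s\}$ has positive probability. It is independent of $\{b(\xi_i)\}$ by hypothesis, and it is independent of the projections of the $\xi_i$ on $V_a^\perp$. Conditioning on it gives
$$E\,b_r(\xi_1)b_s(\xi_{1+k})=E\,b(\xi_1)b(\xi_{1+k}).$$
Hence $e=b_1-b_0$ satisfies $E\,e(\xi_1)e(\xi_{1+k})=0$. Choose $k$ with all $\rho_j(k)>0$. The expectation is then a sum of the squared Hermite coefficients of $e$ with positive weights, so $e=0$. Therefore $b=b_1$ almost everywhere, and $b$ is invariant under translations in $V_a$.

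This holds for all $a$ and $b$. The sum $V$ of the spaces $V_a$ has the required properties. ∎
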